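# The smallest tax that keeps a Schelling-like city mixed at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the block model of Grauwin, Bertin, Lemoy and Jensen, selfish agents who prefer half-filled blocks end up in overcrowded ones, and a finite tax restores the mixed phase. We ask how small the largest payment per move can be if this phase is to last for a time exponential in the population. We consider a half-filled city of $Q\gg1$ very large blocks at temperature $T$. For the original peaked utility, of maximum 1, taxes that derive from a potential have threshold $1/2$. Other taxes can be far smaller. If empty and full blocks both have utility 0, the threshold is asymptotic to $(T\ln Q/3)^{1/4}$ as $T\ln Q\to0$. A flat grant or fee on leaving a block attains this value, and no tax does better, even one that uses the whole history of the city. If full blocks have utility $0<m\le2/3$, the threshold tends to $m/2$ instead.

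*Keywords:* segregation | taxation | detailed balance | metastability

How much must individual incentives be changed to change a collective outcome? Schelling's model [1] shows that agents may segregate against their own wishes. Grauwin, Bertin, Lemoy and Jensen [2] solved a version in which the city is divided into blocks. They found that a fraction $\alpha_c<1$ of the Pigouvian tax already maintains the optimal mixed state, and left this fact for further analysis. Later work reduced the number of cooperating agents [3], the average cooperativity [4], or the cost of modifying the blocks [5]. Here we minimize the largest payment attached to a move, over all possible taxes. Within the potential framework of [2], this payment cannot be small. Outside it, a small grant can be collected many times along a ladder of increasingly crowded blocks, until the agents on the last rung are willing to settle an empty block. We compute the cost of this mechanism at low noise and prove a matching lower bound. The threshold then depends on the temperature, on the number of blocks, and on the utility of full blocks, although the mixed state contains none.

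## Model

The city has $Q$ blocks of $H=2h$ cells. It houses $N=Qh$ agents, so there are also $N$ vacancies. Block $q$ contains $n_q$ agents, each with utility $u(\rho_q)$, where $\rho_q=n_q/H$. We assume that $u$ is $\lambda$-Lipschitz, strictly increasing on $[0,\frac12]$ and strictly decreasing on $[\frac12,1]$, with
$$u(0)=0,\qquad u(\tfrac12)=1,\qquad u(1)=m\in[0,1).$$
The *peaked utility* of [2] is the case where $u$ is linear on both halves. The uniform state $n_q\equiv h$ is optimal.

We call $d(n)=1-u(n/H)$ the *depth*. Block $q$ and its agents have depth $d(n_q)$, and its vacancies have depth $d(n_q+1)$. A block is *crowded* if $n_q>h$.

At each step an agent and a vacancy are drawn uniformly and independently. If they lie in the same block, nothing happens; these idle steps only change the clock of [2]. Otherwise, let $g=-\Delta u$ be the depth of the vacancy minus that of the agent. A planner offers a payment $\tau$, of either sign, and the agent moves with probability $1/(1+e^{(g-\tau)/T})$.

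A *tax of amplitude $\varepsilon$* is any rule with $|\tau|\le\varepsilon$. It may be random and may depend on the proposed move and on the entire past. For every such tax,
$$\tfrac12e^{-(g+\varepsilon)_+/T}\le\Pr(\text{the move is accepted})\le e^{-(g-\varepsilon)_+/T}.\tag{1}$$

We fix $\theta>0$ and set $T=\theta/\ln Q$, so that $e^{-\theta/T}=1/Q$. A statement holds *in large cities* if it holds for all $Q\ge Q_0$ and all even $H\ge H_0(Q)$. Estimates are meant in this sense. Positive constants $c,C$ may depend on the fixed parameters, but not on $Q$, $H$ or the choice of tax.

Let $\sigma_\delta$ be the first time at which the mean utility, excluding payments, is below $1-\delta$.

- A tax *sustains* the mixed phase if, for every $\delta>0$, one has $\mathbb E\sigma_\delta\ge e^{cQH/T}$ in large cities started from the uniform state.
- A class of taxes *fails* if, for some $\delta>0$, one has $\mathbb E\sigma_\delta\le e^{CH/T}$ in large cities, for all its taxes and all initial states.

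In the first case the barrier protecting the mixed phase is extensive. In the second it is only of the order of one block.

Two elementary facts will be used. First, in terms of the *deficit* $M=\sum_q(h-n_q)_+=\sum_q(n_q-h)_+$, the Lipschitz condition gives
$$\text{mean utility}\ge1-4\lambda M/(QH).\tag{2}$$
Second, call a block *ideal* if its depth is at most $\sqrt\delta$. Its density is then within $\omega$ of $1/2$, where $\omega\to0$ with $\delta$. Before $\sigma_\delta$, ideal blocks hold at least $(1-\sqrt\delta)N$ agents, by Markov's inequality. They therefore hold at least $(1-\sqrt\delta)\frac{1-2\omega}{1+2\omega}N$ vacancies. For small $\delta$, almost all agents and vacancies are in ideal blocks.

## Potential function

A tax *derives from a potential* if $\tau=\Delta V$ for some function $V$ of $x=(n_q)$. Let $L(x)=\sum_q\sum_{i\le n_q}u(i/H)$ be the link function of [2], which is Rosenthal's potential [6]. The dynamics then satisfies detailed balance with
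$$\Pi(x)\propto e^{(L(x)+V(x))/T}\prod_q\binom H{n_q}.$$
The tax of [2] corresponds to $V=\alpha(U-L)$, where $U$ is the total utility. For the peaked utility and large $H$, its amplitude is $\alpha$ times the range of $\rho u'(\rho)$, namely $\alpha(3-2m)$. This equals 1 at $\alpha_c=1/(3-2m)$. A better potential gains only a factor of two.

**Theorem 1.** *Let $\varepsilon_{\rm pot}=2\int_0^{1/2}(1-u)\,d\rho$, which is $1/2$ for the peaked utility. For every $\theta>0$, the potential $V=-\varepsilon M$ sustains the mixed phase if $\varepsilon>\varepsilon_{\rm pot}$. If $\varepsilon<\varepsilon_{\rm pot}$, the taxes of amplitude $\varepsilon$ that derive from a potential fail.*

*Proof.* Let $x^*$ be the uniform state. Since $d$ decreases on $[0,h]$,
$$L(x)-L(x^*)\le\sum_q\sum_{n_q<i\le h}d(i)\le\varepsilon_{\rm pot}M(x).$$
Take $V=-\varepsilon M$ and start from $x^*$. The probability of being at $x$ at any given time is at most $\Pi(x)/\Pi(x^*)\le e^{-(\varepsilon-\varepsilon_{\rm pot})M(x)/T}$. There are at most $(H+1)^Q$ states, so Eq. 2 and a union bound give the first claim.

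For the second, start from any $x$ of mean utility at least $1-\delta$. Choose an ideal block and move its agents, one at a time, to other ideal blocks. Repeat, stopping as soon as the mean utility is below $1-\delta$. This must happen, since empty blocks are never refilled.

For small $\delta$, each completed round raises $L+V$ by at least $(\varepsilon_{\rm pot}-\varepsilon)H/4$. It divides the product of binomials by at most $4^H$, so it increases $\Pi$ when $T$ is small. An incomplete round divides $\Pi$ by at most $e^{CH/T}$. Every step $y\to y'$ of the path therefore has $\Pi(y)P(y,y')\ge\Pi(x)e^{-CH/T}$, where $P$ is the transition matrix.

In a reversible chain, the expected number of visits to $x$ before hitting a set is at most $\Pi(x)\sum1/(\Pi(y)P(y,y'))$, with the sum taken along any path from $x$ to that set. This is the effective resistance bound [7, Ch. 9]. Summing over $x$ completes the proof. ∎

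## Breaking detailed balance

The *exit rule* of amplitude $\varepsilon$ is
$$\tau=+\varepsilon\ \text{ if the agent leaves a crowded block},\qquad\tau=-\varepsilon\ \text{ otherwise}.$$
It ignores the destination and does not derive from a potential. Our main results involve three areas:
$$D(\varepsilon)=\int_0^{1/2}(u-1+\varepsilon)_+\,d\rho,\qquad B(\varepsilon)=\int_0^{1/2}(m-\varepsilon-u)_+\,d\rho,\qquad I=\int_{1/2}^1u(1-u)\,d\rho.$$
Here $D$ is the barrier that the fee raises against emptying a block, and $B$ is the barrier to settling an empty block from a full one. For $m=0$, building the ladder will take about $IH/\varepsilon^2$ moves.

**Theorem 2.** *Let $m=0$, and define $\varepsilon_\theta$ by*
$$\varepsilon_\theta^2\,D(\varepsilon_\theta)=I\theta.\tag{3}$$
*For every $\beta\in(0,1)$ and all sufficiently small $\theta$, the exit rule of amplitude $(1+\beta)\varepsilon_\theta$ sustains the mixed phase, and the class of all taxes of amplitude $(1-\beta)\varepsilon_\theta$ fails.*

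For the peaked utility, $D=\varepsilon^2/4$ and $I=1/12$, so
$$\varepsilon_\theta=(T\ln Q/3)^{1/4}.$$
For the parabola $u=4\rho(1-\rho)$ used in [4], Eq. 3 gives $\varepsilon_\theta=(T\ln Q/5)^{2/7}$, whereas $\varepsilon_{\rm pot}=1/3$.

**Theorem 3.** *Let $m>0$, define $\varepsilon_m\in(0,m)$ by $D(\varepsilon_m)=B(\varepsilon_m)$, and assume $\varepsilon_m\le1-m$. Fix $\varepsilon\in(0,1)$. For all sufficiently small $\theta$, the exit rule sustains the mixed phase if $\varepsilon>\varepsilon_m$, and the class of all taxes of amplitude $\varepsilon$ fails if $\varepsilon<\varepsilon_m$.*

For the peaked utility, $\varepsilon_m=m/2$ and the assumption reads $m\le2/3$.

The next section proves the positive halves of both theorems. The two sections after it prove the lower bounds.

## Exit rule

Set
$$A(\varepsilon)=\frac1{\varepsilon^2}\int_{1/2}^1(1-u+\varepsilon)(u-m+\varepsilon)\,d\rho+\frac3\varepsilon.$$

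**Proposition 1.** *Let $0<\varepsilon<1$ and $\theta<1-m$, and suppose that*
$$B(\varepsilon)+\theta\,(A(\varepsilon)+2)<D(\varepsilon).\tag{4}$$
*Then the exit rule sustains the mixed phase. Moreover, for large $Q$, the mean utility in its stationary state is at least $1-C/Q$ with probability tending to 1 as $H\to\infty$. Both conclusions hold for every $0<T\le\theta/\ln Q$.*

If $m>0$ and $\varepsilon>\varepsilon_m$, Eq. 4 holds for small $\theta$. If $m=0$, then $B=0$ and $A=(I+O(\varepsilon))/\varepsilon^2$. For $\varepsilon=(1+\beta)\varepsilon_\theta$, the left side of Eq. 4 is then $D(\varepsilon_\theta)(1+O(\varepsilon))/(1+\beta)^2$, which is below $D(\varepsilon)$ for small $\theta$. The proposition thus gives the positive halves of Theorems 2 and 3.

The proof compares the rates at which blocks are lost and repaired. It uses the temperature only through $e^{-\theta/T}\le1/Q$.

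Eq. 4 implies $\theta<\varepsilon/10$. Let $z$ be the largest $n<h$ with $d(n)>\varepsilon-4\theta$. We start from the uniform state, with all blocks labelled *sound*. A sound block becomes *lost* when it falls to $z$ agents. A lost block is *repaired*, and becomes sound again, when it reaches $h$. Put $K=\lceil1/\varepsilon\rceil+1$ and $J=\lceil K\lambda/\varepsilon\rceil$.

**Lemma 1.** *From any state with more than $J$ lost blocks, a repair occurs within $H^2$ steps with probability at least*
$$P_r=\exp\big[-(B(\varepsilon)+\theta A(\varepsilon)+o(1))H/T\big],$$
*where $o(1)$ vanishes in large cities.*

*Proof.* We prescribe a sequence of moves, and stop if any repair occurs.

Suppose that $M\le Kh$ at some moment. Then some lost block lacks at most $Kh/J\le\varepsilon H/\lambda$ agents. We switch to filling that block from crowded blocks, using at most $h$ moves with $g\le\varepsilon$. Until such a moment, there are more than $K$ crowded blocks. We can therefore choose $K$ crowded blocks as *rungs*, and always find a crowded block outside the ladder they form. We also choose one lost block.

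*Building the ladder.* Let $\varepsilon_1=\varepsilon-\lambda/H$, and let $\nu(y)$ be the largest $n\in[h,H]$ with $d(n)\le y_+$. A parameter $s$ increases from $0$ to $1-m-\theta$. We require rung $k$ to hold at least its quota $\nu(y)$, where $y=s-(k-1)\varepsilon_1$. Quotas rise by one at a time, and simultaneous rises are treated in order of decreasing $k$. When rung $k$ is one agent short, we supply it as follows.

- If $y\le\varepsilon$, take an agent from a crowded block outside the ladder. This is always the case for $k=K$.
- If $y>\varepsilon$, take an agent from rung $k+1$. That rung is crowded, with depth at least $y-\varepsilon_1-\lambda/H=y-\varepsilon$. If it is now short, supply it in the same way.

All these moves have $g\le\varepsilon$ and receive the grant, so they are accepted with probability at least $1/2$. Raising a quota to $n$ takes at most $d(n)/\varepsilon_1+1$ moves. At most $(1-m-d(n))/\varepsilon_1+1$ rungs ever have their quota raised to $n$. Summing over $n>h$, the ladder takes at most $(A(\varepsilon)-3/\varepsilon+o(1))H$ moves.

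*Filling the lost block.* Move agents from rung 1 to the lost block, restoring the quotas after each. This takes at most $(K+1)h$ moves. The move bringing the lost block to $n$ agents is accepted with probability at least
$$\tfrac12\exp\big[-\big((m-\varepsilon-u(n/H))_++\theta+\lambda/H\big)/T\big].$$
The product of the exponential factors is at least $\exp[-(B(\varepsilon)+\theta/2+o(1))H/T]$.

*Waiting for the right proposals.* Each prescribed origin has more than $h$ agents, and each prescribed destination has at least $\theta H/\lambda$ vacancies. The next prescribed move is thus proposed with probability at least $c/Q^2$ per step. A proposal involves a rung or the block being filled with probability at most $2(K+1)/Q$.

Hence, with probability at least $c/Q$ times its acceptance bound, the prescribed move is made within $Q$ steps and before any other proposal involves these blocks. The rest of the city evolves freely meanwhile.

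Each move thus contributes an additional factor $e^{-(\theta+o(1))/T}$. Since $(K+2)/2+1/2\le3/\varepsilon$, multiplying the factors gives $P_r$. The total duration is at most $CQH\le H^2$. ∎

*Proof of Proposition 1.* For $z<n\le h$, let $\psi(n)=\varepsilon-3\theta-d(n)\ge\theta$. Then
$$D_H:=\sum_{z<n\le h}\psi(n)\ge(D(\varepsilon)-2\theta-o(1))H.$$
Define
$$\Psi=D_H\cdot(\text{number of losses so far})+\sum_{q\text{ sound}}\ \sum_{n_q<i\le h}\psi(i).$$
Changes of label do not affect $\Psi$. It increases only when an agent leaves a sound block with $n\le h$ agents, and then by at most $\psi(n)$. Because of the fee, such a move is accepted with probability at most $Q^{-3}e^{-\psi(n)/T}$. Thus $\mathbb E\,e^{\Delta\Psi/T}\le1+Q^{-3}$ at every step.

Call a state *quiet* if every sound block has at least $h$ agents. In any other state, an agent moves from a crowded block to a sound block below $h$ with probability at least $1/(2Q^2)$. This lowers $\Psi$ by at least $\theta$. Outside quiet states, therefore,
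$$\mathbb E\,e^{\Delta\Psi/T}\le1+Q^{-3}-\frac{1-1/Q}{2Q^2}\le1-\frac1{4Q^2}.\tag{5}$$

An *episode* runs from one quiet time to the next. During an episode, $\Psi$ never falls below its initial value. By Eq. 5, the episode lasts more than $t$ steps with probability at most $2(1-1/(4Q^2))^{t-1}$. By the maximal inequality for supermartingales, $\Psi$ rises by $iD_H$ or more during the episode with probability at most $2e^{-iD_H/T}$.

A *cycle* consists of $H^2$ consecutive episodes. Let $\xi$ be the sum over these episodes of $\lfloor(\text{maximal rise of }\Psi)/D_H\rfloor$. It bounds the number of losses in the cycle. By Eq. 4,
$$\Gamma:=\frac{P_r\,e^{D_H/T}}{32H^2}\ge e^{cH/T},$$
and the tail bound on the rise gives
$$\mathbb E\,\Gamma^\xi\le\Big(1+\frac{P_r}{8H^2}\Big)^{H^2}\le1+\frac{P_r}4.$$

Let $j$ and $j'$ be the numbers of lost blocks at the start and end of a cycle. Then $\Gamma^{j'-j}\le\Gamma^\xi-\frac12\mathbf 1_{\{\text{a repair occurs}\}}$. Using Lemma 1 when $j>J$, we obtain in all cases, conditionally on the past,
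$$\mathbb E\,\Gamma^{j'}\le(1-P_r/4)\,\Gamma^j+(P_r/2)\,\Gamma^J.$$
By induction, $\mathbb E\,\Gamma^j\le2\Gamma^J$ in every cycle. Hence
$$\Pr(j+\xi\ge J+i)\le4\Gamma^{-i}.\tag{6}$$

Throughout a cycle, lost blocks contribute at most $(j+\xi)h$ to the deficit, and sound blocks at most $(\xi+1)D_H/\theta$. So $M\le(j+\xi+1)H/\theta$. By Eqs. 2 and 6, a given cycle contains $\sigma_\delta$ with probability at most $4\Gamma^{-cQ}$. This proves that the mixed phase is sustained.

Finally, a cycle lasts at least $H^2$ steps, and its duration has second moment at most $CH^4Q^4$. By Eq. 6 and Cauchy–Schwarz, the expected long-run fraction of time spent in cycles with $j+\xi>J$ is at most $CQ^2\Gamma^{-1/2}$. This vanishes as $H\to\infty$. In all other cycles the mean utility is at least $1-C/Q$. The chain $(n_q)$ is irreducible, so the stationary claim follows. ∎

## Adaptive taxes

We now allow any tax of amplitude $\varepsilon$. The planner may prepare many ladders at once, or let some blocks empty in order to use them as rungs. We first reduce the problem to a deterministic one.

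Assume $2\varepsilon+9\theta<1$, and put
$$\varepsilon'=\varepsilon+3\theta,\qquad a=\varepsilon+4\theta,\qquad b=D(\varepsilon)+4\theta.$$
Let $z_+$ be the largest $n<h$ with $d(n)\ge a+\theta$, and $z_-$ the largest with $d(n)\ge a+2\theta$. Then $z_+-z_-\ge\theta H/\lambda-1$. Fix $r\in(0,\frac12)$ such that $d(n)\ge a+2\theta+\varepsilon'$ for all $n\le rH+1$. In particular, $z_-\ge rH$.

We use new labels. Initially a block is *dead* if it has at most $z_-$ agents, and *live* otherwise. A live block *dies* on falling to $z_-$, and a dead block *revives* on reaching $z_+$. A live block that is not crowded has depth below $a+2\theta$. A block is *deep* if it is crowded and has depth at least $a+2\theta$.

Give the $i$th place of a block the weight $(d(i)-a)_+$ if the block is dead or if $i>h$, and weight $0$ otherwise. The occupied places of block $q$ are $1,\dots,n_q$. Let $F$ be the total weight of occupied places, $w_q$ the weight of place $n_q$ (zero for an empty block), and $\Lambda=\sum_q\rho_qw_q$.

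A state is *clean* if $\Lambda\le1/Q$. In a clean state, dead blocks hold at most $H/(\theta Q)$ agents in total, crowded blocks have depth at most $a+\theta$, and $F\le H$. A state is *critical* if some dead block has exactly $z_-$ agents.

A *climb* is a sequence of moves that starts in a clean state, contains no death, and ends on first reaching a critical state. Labels do not change during a climb. Its *cost* is $X+\theta'R$, where

- $X$ is the sum of $(g-\varepsilon')_+$ over its moves;
- $R$ is the number of moves from a deep block to a deep block;
- $\theta'=\theta-3T\ln\ln Q$, which tends to $\theta$.

**Proposition 2.** *Let $2\varepsilon+9\theta<1$. If every climb costs at least $bH$ in large cities, then the class of all taxes of amplitude $\varepsilon$ fails, with $\mathbb E\sigma_\delta\le e^{bH/T}$.*

*Proof.* Let $\kappa=r\theta/200$. Choose $\delta$ so that $\sqrt\delta\le\theta/2$ and $\omega\le\theta$, and so that before $\sigma_\delta$ the non-ideal blocks hold at most a fraction $\kappa$ of the agents and of the vacancies. Before $\sigma_\delta$, Eq. 1 gives two facts, whatever the history.

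(a) An agent of depth at least $a$, once drawn, moves to an ideal block with probability at least $1/4$.

(b) A vacancy of depth at least $a$, once drawn, is taken with probability at most $\kappa+Q^{-3}\le2\kappa$.

*Drift.* Consider a step from a state that is not clean, before $\sigma_\delta$, with the labels held fixed. We bound $\mathbb E\,e^{\Delta F+\Delta X/T}-1$, noting that $\Delta F\le1$. Moves with $g>\varepsilon'$ contribute at most $eQ^{-3}$, by Eq. 1. The other moves have $\Delta X=0$ and fall into three groups.

1. Moves into ideal blocks. An agent of block $q$ is drawn with probability $2\rho_q/Q$. By (a) and $1-e^{-w}\ge w/2$, these moves contribute at most $-\Lambda/(4Q)$.
2. Moves into other blocks with $\rho_q\ge r$. The new place has weight at most $w_q+\lambda/H$. If this weight is positive, the place is filled with probability at most $4\kappa/Q$, by (b). Since $e^w-1\le2w$, the contribution is at most $8\kappa\Lambda/(rQ)+8\lambda/H$.
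3. Moves into blocks with $\rho_q<r$. The mover has depth at least $a+2\theta$, so its block has weight $w\ge2\theta$. Such an agent is drawn with probability at most $\Lambda/(\theta Q)$. Independently, such a vacancy is drawn with probability at most $\kappa$. The contribution is at most $2\kappa\Lambda/(\theta Q)$.

As $\Lambda>1/Q$, these bounds add up to
$$\mathbb E\,e^{\Delta F+\Delta X/T}\le1-\frac{\Lambda}{8Q}\le1-\frac1{8Q^2}.\tag{7}$$

Each deep block contributes at least $\theta^2H/\lambda-1$ to $F$. If $F\le H\ln^2Q$, there are thus at most $C\ln^2Q$ deep blocks, and a move between two of them is proposed with probability at most $C\Lambda\ln^2Q/Q^2$. Weighting these moves by $e^{\theta'/T}=Q/\ln^3Q$ adds at most $C\Lambda/(Q\ln Q)$ to Eq. 7. Hence
$$\mathbb E\,e^{\Delta F+(\Delta X+\theta'\Delta R)/T}\le1\qquad\text{if }F\le H\ln^2Q.\tag{8}$$
A revival only lowers $F$. Eqs. 7 and 8 therefore define supermartingales, provided we set them to zero at the first death.

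*Critical times.* Fix a horizon $t_0$ and let $\sigma=\min(\sigma_\delta,t_0)$. Consider the event that $t<\sigma$ is critical and no death occurs in $(t-H^2,t]$. We bound its probability given the history up to $t-H^2$.

By Eq. 7 and $0\le F\le QH$, the event occurs with no clean time in $[t-H^2,t]$ with probability at most $e^{QH-H^2/(8Q^2)}$.

Otherwise, a climb starts at the last clean time $s$ and meets no further clean state. Its first move costs at most 2 and leaves $F\le H+1$. Afterwards, either $F$ exceeds $H\ln^2Q$ or the cost reaches $bH$. For each $s$, Eq. 8 and the maximal inequality bound the probability of this by
$$e^{H+1}\big(e^{-H\ln^2Q}+e^{-(bH-2)/T}\big).$$
Summing over $s$, the event has conditional probability at most $P_c=e^{-(b-\theta/2)H/T}$.

*Revivals.* Let $N_d$ and $N_v$ be the expected numbers of deaths and revivals up to $\sigma$. By the preceding bound, the expected number of critical times before $\sigma$ is at most $H^2(N_d+1)+P_c\,\mathbb E\sigma$.

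A block with $z_-\le n<z_+$ gains an agent with probability at most $4\kappa/Q$, and loses one with probability at least $r/(2Q)$. So $2^n$ is a supermartingale in this range. Every revival requires a dead block to cross the range, starting at a critical time. Therefore
$$N_v\le Q\,2^{-(z_+-z_-)}\big[H^2(N_d+1)+P_c\,\mathbb E\sigma\big]\le\tfrac12\big[N_d+1+P_c\,\mathbb E\sigma\big].$$
Since $N_d\le N_v+Q$, we obtain
$$N_d\le2Q+1+P_c\,\mathbb E\sigma.\tag{9}$$

*Deaths.* At any time before $\sigma$, choose an ideal block. Require its agents to leave for other ideal blocks in consecutive steps, until it dies or $\sigma$ is reached. When it holds $n$ agents, the required step has probability at least $\frac r{2Q}e^{-(\varepsilon+\theta-d(n))_+/T}$. There are at most $H$ steps, and
$$\sum_{n\le(1/2+\omega)H}(\varepsilon+\theta-d(n))_+\le(D(\varepsilon)+\tfrac32\theta)H+1.$$
Each window of $H$ steps starting before $\sigma$ thus contains a death or the time $\sigma$ with probability at least $P_d=e^{-(b-\theta)H/T}$. Consequently $N_d+1\ge P_d\,\mathbb E\sigma/H$.

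Together with Eq. 9, this gives $(P_d/H-P_c)\,\mathbb E\sigma\le2Q+2$. Hence $\mathbb E\sigma\le e^{bH/T}$, and we let $t_0\to\infty$. ∎

## Cost of a new block

It remains to show that every climb costs at least $bH$.

*Lower bound in Theorem 3.* Let $\varepsilon<\varepsilon_m$. We have $\varepsilon_m<m$ and $\varepsilon_m\le1-m$. For small $\theta$, therefore, $2\varepsilon+9\theta<1$, $a+2\theta\le1-m$ and $B(\varepsilon')>b$. In particular, all live blocks have depth at most $1-m$.

During a climb, the total population of the dead blocks rises from at most $H/(\theta Q)$ to at least $z_-$. A move that raises it to $n\le z_-$ starts in a live block and fills a vacancy of depth at least $d(n)$. It costs at least $(m-\varepsilon'-u(n/H))_+$, an expression that vanishes for $z_-<n\le h$. The climb thus costs at least $(B(\varepsilon')-o(1))H\ge bH$, and Proposition 2 applies. ∎

*Lower bound in Theorem 2.* Now $m=0$ and $\varepsilon=(1-\beta)\varepsilon_\theta$. Let $\varrho(s)\in[\frac12,1]$ be the density with depth $s$, and set
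$$I_\gamma=\iint_{3\gamma\le s\le t\le1-3\gamma}(\varrho(t)-\varrho(s))\,ds\,dt.$$
A density $\rho>1/2$ lies between $\varrho(s)$ and $\varrho(t)$ exactly when $s<1-u(\rho)<t$. Hence $I_0=I$, and we can fix $\gamma\in(0,\frac1{10})$ with $I_\gamma>(1-\beta)I$.

As $\theta\to0$, we have $\varepsilon\to0$, $D(\varepsilon)=o(\varepsilon)$ and $\theta=o(\varepsilon^3)$. Thus $b=o(\varepsilon)$. We take $\theta$ small in terms of $u$, $\beta$ and $\gamma$, and in particular $a+2\theta<\gamma/2$.

Suppose that a climb costs less than $bH$. We show that it must build essentially the ladder of Lemma 1.

*Step 1: some block becomes almost full.* Cut the climb when a live block first has depth at least $1-2\gamma$; such a block is crowded. Put $Y=3bH/\gamma$.

As long as the dead blocks hold at most $Y$ agents, their vacancies have depth at least $1-\gamma$. Up to the cut, each move from a live block to a dead block then costs at least $\gamma/2$. There are fewer than $2bH/\gamma$ such moves, so the dead population does stay below $H/(\theta Q)+2bH/\gamma\le Y<z_-$.

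The cut therefore occurs before the climb ends, and at most $Y$ moves go from dead to live blocks before it. From now on we keep only the moves up to the cut.

*Step 2: all the rungs are needed.* At each time, list the excesses $(n_q-h)_+$ as $\eta_1\ge\eta_2\ge\cdots$, and let $S_k=\eta_1+\dots+\eta_k$. Let $G_k$ be the maximum of $S_k$ over time, with $G_0=0$, and put $y_k=G_k-G_{k-1}$. Define
$$\varphi(y)=\max\{\gamma,\ 1-u(\tfrac12+y_+/H)\},\qquad y\le h.$$
This function is nondecreasing and $\lambda/H$-Lipschitz. By Step 1, $\varphi(y_1)\ge1-2\gamma$.

Call $\varphi(\eta_k)-\varphi(\eta_{k+1})$ the $k$th *gap*. A move raises $S_k$ by at most one. If it does raise $S_k$, its destination had excess at least $\eta_k$ and its origin had excess at most $\eta_{k+1}$. If moreover the origin is live and the $k$th gap is positive, the vacancy has depth at least $\varphi(\eta_k)$ and the mover has depth at most $\varphi(\eta_{k+1})$. It follows that, for a move from a live block, $g_+$ is at least the sum of the gaps over all $k$ for which it raises $S_k$.

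Let $X_k$ be the sum of $(k\text{th gap}-\varepsilon')_+$ over the moves from live blocks that raise $S_k$, with gaps measured just before the move. The preceding observation gives
$$\sum_kX_k\le X<bH.\tag{10}$$

Suppose $\varphi(y_k)\ge3\gamma$. In the initial clean state $\varphi(\eta_k)=\gamma$, so there $S_k\le G_{k-1}+\eta_k\le G_k-2\gamma H/\lambda$. Put
$$v=\lfloor\sqrt{HX_k}\rfloor+1,\qquad \ell=v+\lceil Y\rceil\le2\gamma H/\lambda.$$
For each of the $\ell$ values $G_k-\ell,\dots,G_k-1$, some move raises $S_k$ from that value. At least $v$ of these moves start in live blocks. For one of them, the $k$th gap is at most $\varepsilon'+X_k/v\le\varepsilon'+\sqrt{X_k/H}$.

Just before that move, $\eta_k=S_k-S_{k-1}\ge y_k-\ell$. Also $G_{k+1}\ge S_k+\eta_{k+1}$, which gives $y_{k+1}\ge\eta_{k+1}-\ell$. Therefore
$$\varphi(y_{k+1})\ge\varphi(y_k)-\varepsilon'-\sqrt{X_k/H}-2\lambda\ell/H.$$
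By Eq. 10 and Cauchy–Schwarz, the last two terms, summed over $k\le1/\varepsilon'$, total at most
$$(1+2\lambda)\sqrt{b/\varepsilon'}+2\lambda(3b/\gamma+2/H)/\varepsilon'.$$
This is below $\gamma$, because $b=o(\varepsilon)$. By induction,
$$\varphi(y_{k+1})\ge1-3\gamma-k\varepsilon'\quad\text{whenever the right side is at least }3\gamma.\tag{11}$$

*Step 3: counting the moves.* For $s\in[3\gamma,1-3\gamma]$, let $W_s$ be the number of occupied places $i>h$ with $d(i)>s$. Initially $W_s=0$. Let $k$ be the number of integers $i\ge0$ with $1-3\gamma-i\varepsilon'\ge s$. At a time when $S_k=G_k=y_1+\dots+y_k$, Eq. 11 gives
$$W_s\ge G_k-kH(\varrho(s)-\tfrac12)\ge H\sum_{i<k}\big(\varrho(1-3\gamma-i\varepsilon')-\varrho(s)\big)\ge\frac H{\varepsilon'}\int_s^{1-3\gamma}(\varrho(t)-\varrho(s))\,dt.$$

A move raises each $W_s$ by at most one. The set of $s\in[3\gamma,1-3\gamma]$ for which it does so has measure at most

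- $1$, for a move from a dead block to a live block;
- $\varepsilon'+(g-\varepsilon')_+$, for a move between deep blocks;
- $(g-\varepsilon')_+$, for any other move.

In the last case, either the destination is not deep and the set is empty, or the mover has depth below $\gamma$ and the measure is at most $(g-2\gamma)_+$. Integrating over $s$ yields
$$\varepsilon'R+X+Y\ge HI_\gamma/\varepsilon'.$$

As $\theta\to0$, we have $(X+Y)/H\to0$ and $\varepsilon'/\varepsilon\to1$. So $R\ge(1-\beta)IH/\varepsilon^2$ for small $\theta$. By Eq. 3,
$$\theta R\ge\frac{D(\varepsilon_\theta)}{1-\beta}\,H,\qquad\text{whereas}\qquad b\le D(\varepsilon_\theta)\,(1+4\varepsilon_\theta^2/I).$$
For small $\theta$ and large $Q$, this gives $\theta'R>bH$, a contradiction. Proposition 2 applies, and Theorem 2 is proved. ∎

## Link to earlier models of cooperation

Jensen et al. [3] showed that, for the peaked utility with $m=0$ and at zero temperature, a fraction of order $1/Q$ of full altruists leads the city to its optimum. The altruists seed new blocks, which selfish agents then fill, and the idea of repairing the city one block at a time comes from that work. Garnier-Brun, Zakine and Benzaquen [8] found a related effect with overlapping neighborhoods. Okada et al. [4] observed numerically that a density-dependent cooperativity, equal to 1 at half filling, lowers the average cooperativity required. In all these models, some agents accept large individual losses. Under the exit rule, no decision is shifted by more than $\varepsilon$.

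Gairing, Vetta and Zhao [5] modify the utility functions of the blocks. They obtain bounds, tight up to a constant, on the investment needed to give every Nash equilibrium a prescribed fraction of the optimal welfare. Their measure of cost is different from ours. Viewed as taxes on moves, such modifications derive from a potential, and so fall under Theorem 1.

The observation that small perturbations can accumulate in a potential game is due to Balcan, Blum and Mansour [9]; see also [10]. There, adversarial perturbations drive improving moves toward poor states. In our setting the order of moves is random and agents make mistakes, so building a ladder has an entropic price. This price produces Eq. 3. Candogan, Ozdaglar and Parrilo [11] bound the effect of small perturbations on logit dynamics, with constants that grow with the number of states, so their bounds do not exclude the effect found here in large cities. Comparing the exponential costs of competing transitions is the general method of Freidlin and Wentzell [12].

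## Conclusion

For the peaked utility with $m=0$, the critical tax of [2] has amplitude 1, and the threshold for taxes deriving from a potential is $1/2$. Over all taxes, the threshold is asymptotic to $(T\ln Q/3)^{1/4}$ as $T\ln Q\to0$. In particular, the state selected by the link function is fragile. For any fixed $\varepsilon>0$ and low enough temperature, Proposition 1 raises the stationary utility of a large city from the selfish value $2-\sqrt2$ [3] to $1-O(1/Q)$. Theorem 3 shows that this is specific to agents who find full blocks as bad as empty ones: for $0<m\le2/3$, sustaining the mixed phase at low noise requires amplitude at least $m/2$.

These results concern the largest payment rather than the total budget, and our bound on the repair time is exponential in $H$. The lower bounds concern the first collapse of the mixed phase. They do not limit the time-averaged utility of a planner who lets the city collapse and then rebuilds it. That problem remains open, as do the thresholds when $T\ln Q$ is not small and, for the peaked utility, when $m>2/3$.
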